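\documentclass[letter,10pt,conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Consistency and Safety of Near-Optimal Differentiable Predictive Control: A Hidden Clock Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what differentiable predictive control (DPC) learns when one time-invariant policy nearly minimizes the expected cost of noise-free rollouts. For continuous nonlinear models whose input is never locally without effect, such policies converge in probability to the model predictive control (MPC) law. Their rollouts, however, converge to the open-loop optimal plans, because a policy can hide a clock in the state. For convex, time-inconsistent problems with no hard input constraint, the loss has no local minimizer among continuous policies. Safety can also be lost. In linear-quadratic tracking of a set point that is not an unforced equilibrium, with a narrow corridor, a long horizon and no terminal cost, MPC is safe forever, while near-optimal policies leave the corridor with probability close to one. With a continuously differentiable barrier penalty they still violate the barrier condition. Finally, on compact sets covered by the training density, a vote among shifted evaluations of any Lipschitz policy close enough to optimal restores the strict worst-case guarantees of MPC, with no online optimization.
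\end{abstract}

\section{Introduction}

A neural network that replaces model predictive control (MPC) is useful to the extent that it keeps the guarantees of MPC. When the network imitates a solver, those guarantees transfer once its error is within the robustness margin of the controller \cite{Hertneck}. Much less is known about networks trained without a solver.

Differentiable predictive control (DPC) \cite{Drgona} and the related ``optimize and train'' method \cite{Cao,Li} are of this second kind. In the formulation of \cite{ShawCortez}, one policy is closed around a model for $N$ steps, and the average MPC cost of the rollouts is minimized. The result is regarded as an approximation of the explicit MPC law. There is reason to doubt this. MPC plans a different feedback for each step and applies only the first, whereas DPC must use the same feedback at every step. Existing guarantees are statistical \cite{Drgona,Li} or concern feasibility \cite{Wu}. To our knowledge, none identifies the limit of the policies that minimize the expected loss. The finite-horizon landscape theory of \cite{Bhandari} requires time-varying policies.

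Shaw Cortez et al.\ \cite{ShawCortez} add a control barrier function \cite{Ames} to DPC in two places. Offline, violations of the barrier condition are penalized. Online, a quadratic program (QP) corrects the policy near the boundary of the safe set. The hope, borne out in their simulation, is that a well-trained policy behaves like MPC and never needs the QP. This leaves two questions. Does good training produce the MPC law? Does it produce the safety of MPC?

For the expected loss of noise-free rollouts, we show that the first answer is yes and the second is in general no. Our first contribution is a consistency theorem for nonlinear models whose input always has some effect (Theorem~\ref{thm:consistency}). Its mechanism is that a policy can write the time into the state and read it back. The same mechanism removes all local minima among continuous policies in convex, time-inconsistent problems without hard input constraints, and makes every nondegenerate smooth critical policy of such a problem a saddle (Theorem~\ref{thm:landscape}). Our second contribution concerns safety. For a class of linear-quadratic tracking problems without terminal cost, \emph{every} near-optimal policy is likely to violate a barrier condition that MPC always satisfies (Theorem~\ref{thm:unsafe}). In a scalar example five neurons suffice for this. We then give a solver-free repair, under which sufficiently good Lipschitz policies inherit the strict guarantees of MPC at every state of a compact set covered by the training density (Theorem~\ref{thm:repair}). These results describe the loss and its near-minimizers. We do not claim that gradient descent reaches them.

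Several ingredients are borrowed. Signaling through the state goes back to Witsenhausen \cite{Witsenhausen}, and signaling in low-order digits appears in \cite{Sandell}. The difficulty that time limits pose for time-unaware policies is discussed in \cite{Pardo}. End-of-horizon excursions and the turnpike argument are familiar from economic MPC \cite{Grune}. Voting over perturbed inputs is used in program self-correction \cite{Blum}, randomized smoothing \cite{Cohen} and uniform approximation by networks \cite{Lu}.

\subsubsection*{Notation}
The Euclidean norm is $|\cdot|$, and $|z|_P^2=z^\top Pz$. The closed ball of radius $\rho$ about the origin is $\set B_\rho$. Smooth means $C^\infty$. ReLU networks are feedforward and may have skip connections.

\section{Background}

Consider the model $x_{k+1}=F(x_k,u_k)$, with $x_k\in\R^n$ and $u_k$ in a closed convex set $\set U\subseteq\R^m$. A \emph{plan} $\bm u=(u_0,\dots,u_{N-1})\in\set U^N$ has cost
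\begin{equation*}
J(x_0,\bm u)=\sum_{k=0}^{N-1}\ell(x_k,u_k)+\ell_N(x_N).
\end{equation*}
Penalties are part of $\ell$. Constant references and other parameters may be appended to the state. The following holds throughout.

\begin{assumption}\label{ass}
The functions $F$, $\ell\ge0$ and $\ell_N\ge0$ are continuous. Either $\set U$ is compact, or $\inf_x\ell(x,u)\to\infty$ as $|u|\to\infty$. For every $x$, the map $F(x,\cdot)$ is not constant on any nonempty relatively open subset of $\set U$.
\end{assumption}

If $F=f(x)+g(x)u$ and $\set U$ has interior, the last condition says only that $g(x)$ is never the zero matrix.

Let $V_k$ be the optimal cost from step $k$ on, with $V_N=\ell_N$. These functions are continuous, and so are
\begin{equation*}
D_k(x,u)=\ell(x,u)+V_{k+1}(F(x,u))-V_k(x)\ge0 .
\end{equation*}
Let $\set S(x)$ be the set of optimal plans from $x$. The \emph{MPC law} $\set K(x)$ is the set of their first inputs. Both maps have nonempty values, are locally bounded and have closed graph.

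A \emph{policy} is a continuous map $\pi:\R^n\to\set U$. Its \emph{rollout} $\bm u^\pi(x_0)$ is the plan generated by $u_k=\pi(x_k)$. The state $x_0$ is drawn from a probability measure $\mu$ with compact support $\set X$. The DPC loss is
\begin{equation*}
\set L(\pi)=\E\,J(x_0,\bm u^\pi(x_0)).
\end{equation*}
For $\ell_N=0$ this is, up to a factor $1/N$, the large-sample form of the loss in \cite{ShawCortez}. It is continuous under locally uniform convergence of policies. We define the \emph{gap}, which telescopes:
\begin{equation}\label{eq:gap}
\Gamma(\pi):=\set L(\pi)-\E V_0(x_0)=\sum_{k=0}^{N-1}\E\,D_k(x_k,\pi(x_k)).
\end{equation}

For a safe set $\set C=\{h\ge0\}$, the training in \cite{ShawCortez} adds a penalty $p(c_h)$ to $\ell$. With a linear class-$\mathcal K$ function,
\begin{equation}\label{eq:ch}
c_h(x,u)=h(F(x,u))-(1-\alpha)h(x)-d .
\end{equation}
The \emph{barrier condition} is $c_h\ge0$. The online QP is not solved as long as $h(x_k)>a$, where $a>0$ is a design threshold.

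We use two known results. First, a Borel subset of $\R^n\times\R^m$ whose sections over $\R^n$ are nonempty and $\sigma$-compact contains the graph of a Borel function \cite[Thm.~18.18]{Kechris}. Second, networks with one hidden layer and a continuous nonpolynomial activation approximate continuous maps uniformly on compact sets. If the activation is smooth, they approximate smooth maps in $C^1$ on compact sets \cite[Thms.~3.1, 4.1]{Pinkus}.

\section{A Clock Hidden in the State}

In this section we show that time invariance costs a policy nothing, and we draw the consequences for training.

\subsection{Consistency}

\begin{lemma}\label{lem:clock}
Let $\kappa_0,\dots,\kappa_{N-1}:\R^n\to\set U$ be Borel and locally bounded. There is a compact $\set U'\subseteq\set U$ such that, for every $\eta\in(0,1)$, some policy $\pi:\R^n\to\set U'$ satisfies, along its own rollouts,
\begin{equation*}
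\Pr\big[\,|\pi(x_k)-\kappa_k(x_k)|\le\eta\text{ for all }k<N\,\big]\ge1-\eta .
\end{equation*}
\end{lemma}

\begin{proof}
We first construct Borel laws $\kappa_k'$ within $\eta$ of $\kappa_k$ under which the distributions $\nu_0=\mu,\nu_1,\dots,\nu_{N-1}$ of the states are mutually singular.

Suppose $\nu_0,\dots,\nu_k$ have been constructed. Their coordinate marginals have countably many atoms. Choose a countable dense set $\set D\subset\R$ that avoids these atoms, and let $\set Z$ be the set of points with some coordinate in $\set D$. Then $\nu_j(\set Z)=0$ for $j\le k$.

For each $x$, the image of $\set U\cap(\kappa_k(x)+\set B_\eta)$ under $F(x,\cdot)$ is connected, and by Assumption~\ref{ass} it is not a point. Some coordinate therefore ranges over a nondegenerate interval, so the image meets $\set Z$. Hence the Borel set
\begin{equation*}
\{(x,u):u\in\set U,\ |u-\kappa_k(x)|\le\eta,\ F(x,u)\in\set Z\}
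\end{equation*}
has nonempty $\sigma$-compact sections. Let $\kappa_k'$ be a Borel selection. The distribution $\nu_{k+1}$ of $F(x,\kappa_k'(x))$, with $x\sim\nu_k$, is carried by $\set Z$ and is singular to its predecessors. At the last step take $\kappa'_{N-1}=\kappa_{N-1}$.

The $\nu_k$ are carried by disjoint Borel sets. By Lusin's theorem there are disjoint compact sets $\set E_k\subseteq\operatorname{supp}\nu_k$ with $\nu_k(\set E_k)\ge1-\eta/N$ such that $\kappa_k'$ is continuous on $\set E_k$. Local boundedness gives a ball, independent of $\eta$, that contains every $\kappa_k'(\set E_k)$. Let $\set U'$ be its intersection with $\set U$. Put $\pi=\kappa_k'$ on $\set E_k$, extend by Tietze's theorem, and project onto $\set U'$. With probability at least $1-\eta$, the trajectory under $(\kappa_k')$ has $x_k\in\set E_k$ for all $k<N$. It is then also the trajectory under $\pi$.
\end{proof}

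\begin{thm}\label{thm:consistency}
Under Assumption~\ref{ass}:
\begin{enumerate}[label=\alph*)]
\item $\inf_\pi\Gamma(\pi)=0$. The same holds over neural networks of unrestricted width followed by projection onto $\set U$.
\item If $\Gamma(\pi_j)\to0$, then in $\mu$-probability
\begin{align}
\dist(\pi_j(x_0),\set K(x_0))&\to0,\label{eq:law}\\
\dist(\bm u^{\pi_j}(x_0),\set S(x_0))&\to0.\label{eq:plan}
\end{align}
\end{enumerate}
\end{thm}

\begin{proof}
a) Choose Borel laws with $D_k(x,\kappa_k(x))=0$. They are locally bounded, so Lemma~\ref{lem:clock} applies. All resulting states and inputs lie in a compact set independent of $\eta$. On that set each $D_k$ is bounded and uniformly continuous, so \eqref{eq:gap} tends to zero with $\eta$. The statement for networks follows from density and the continuity of $\set L$.

b) The excess $J(x,\bm u^{\pi_j}(x))-V_0(x)$ tends to zero in $L^1(\mu)$. Every subsequence thus has a further subsequence along which it tends to zero for almost every $x$. For such $x$ the plans are bounded and all their limit points are optimal. This gives \eqref{eq:plan}, and its first component gives \eqref{eq:law}.
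\end{proof}

By \eqref{eq:law}, near-optimal DPC learns the MPC law. By \eqref{eq:plan}, its rollouts follow the original plan to the end, which MPC in general does not. Both can hold because the policy steers the later states into a set of small $\mu$-measure, on which it differs from the MPC law.

Lemma~\ref{lem:clock} can also be applied with more than $N$ laws, of which only the first $N$ are optimal. A near-optimal policy can therefore follow any prescribed locally bounded Borel feedback for any finite time after the horizon, whatever the terminal cost.

For the linear models used in \cite{ShawCortez}, the clock needs few neurons.

\begin{prop}\label{prop:size}
Let $F=Ax+Bu$ and $\set U=\R^m$. Let $\ell,\ell_N$ be locally Lipschitz, and let $\mu$ have a density. Let $\kappa(x,k)$ be a ReLU network with $S$ neurons that receives the time as an input. For $\eta\in(0,1/2)$ there is a ReLU policy $\pi(x)$ with $S+O(\log(1/\eta))$ neurons whose expected cost exceeds that of $\kappa$ by at most $\eta$. The implied constant depends on the problem and on $\kappa$, and the weights are unrestricted.
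\end{prop}

\begin{proof}
Choose $q,e$ with $q^\top Be=1$, and let $s\in(0,1)$. All $N$-step trajectories from $\set X$ whose inputs are within $|e|$ of $\kappa(x_k,[0,N])$ lie in a bounded set. There are integers $\theta$ and $j=O(\log(2/s))$ such that $t(x)=q^\top x/s+\theta\in[0,2^j)$ on this set. Let $\tau(x)$ be the fractional part of $t(x)$.

Choose $\omega\in(0,1/2)$ with $\Pr[\tau(x_0)<2\omega]\le s$. Let $\psi$ interpolate $(0,0)$, $(\omega,N)$, $(2\omega,0)$ and $(1,0)$ linearly. Define
\begin{gather*}
c=\psi(\tau(x)),\qquad v=\kappa(x,c),\qquad y=Ax+Bv,\\
\pi(x)=v+s\big((c+1)\omega/N-\tau(y)\big)e .
\end{gather*}
Then $|\pi(x)-v|\le s|e|$, and the next state has $\tau=(c+1)\omega/N$. If $\tau(x_0)\ge2\omega$, induction gives $c=k$ at step $k$.

We compute $\tau$ by bit extraction, as in \cite{Bartlett}. The ramp $\sigma(t)=((t+\zeta)_+-t_+)/\zeta$ uses two neurons. Apply $t\mapsto t-2^i\sigma(t-2^i)$ for $i=j-1,\dots,0$, and clip the result to $[0,1]$. This returns the fractional part whenever that part is at most $1-\zeta$. For small $\zeta$, with probability at least $1-s$, all $2N$ fractional parts of the exact rollout satisfy this bound.

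With probability at least $1-2s$, the network thus follows $\kappa$ with input errors at most $s|e|$, at an extra cost $O(s)$. Otherwise its cost is bounded. Take $s$ proportional to $\eta$.
\end{proof}

\subsection{The Loss Landscape}

Next we show that the incentive to build a clock is already present locally.

\begin{definition}
The problem is \emph{time inconsistent} if, for some $x_0\in\set X$, every optimal plan has a step $k<N$ with $x_k\in\set X$ and $u_k\notin\set K(x_k)$.
\end{definition}

This includes every linear-quadratic regulator with positive definite weights, $A$ invertible, $B\ne0$, $\ell_N=0$, $N\ge2$ and $0\in\operatorname{int}\set X$. There the optimal closed-loop matrices are invertible, so $x_{N-1}$ fills a neighborhood of the origin. The last input is zero, while the MPC gain is not.

For a smooth policy, write $T(x)=F(x,\pi(x))$ and consider the perturbed inputs $u_k=\pi(x_k)+v_k$. Let $M_{kj}(x_0)=\partial x_k/\partial v_j$ at $\bm v=0$.

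\begin{definition}
A smooth policy is \emph{nondegenerate} if, for a dense set of $x_0\in\set X$, the points $x_0,Tx_0,\dots,T^{2N-2}x_0$ are distinct and $M_{N-1,0}(x_0)\ne0$.
\end{definition}

If $F$ and $\pi$ are real analytic and $\set X$ is the closure of its interior, one such $x_0$ is enough.

\begin{thm}\label{thm:landscape}
Let $\set U=\R^m$ and $N\ge2$.
\begin{enumerate}[label=\alph*)]
\item If $\pi$ is a local minimizer of $\set L$ for the uniform distance, then $\bm u^\pi(x)$ is a local minimizer of $J(x,\cdot)$ for $\mu$-almost every $x$.
\item Let $F,\ell,\ell_N$ be smooth. Let $\pi$ be smooth and nondegenerate, and let the first variation of $\set L$ vanish at $\pi$. Then either $\bm u^\pi(x)$ is a stationary point of $J(x,\cdot)$ for every $x\in\set X$, or
\begin{equation}\label{eq:saddle}
\inf_{\varphi\in C_c^\infty,\ \sup|\varphi|\le1}\ \frac{d^2}{dt^2}\set L(\pi+t\varphi)\Big|_{t=0}=-\infty .
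\end{equation}
\item If the problem is time inconsistent, no policy has $\Gamma=0$, and $\Gamma(\pi_j)\to0$ forces the Lipschitz constants of $\pi_j$ to infinity. If in addition each $J(x,\cdot)$ is convex, there is no local minimizer as in a), and \eqref{eq:saddle} holds for every policy as in b).
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Psi(x_0,\bm v)$ be the cost of the inputs $u_k=\pi(x_k)+v_k$. The triangular map $\bm v\mapsto\bm u$ is a homeomorphism, and a diffeomorphism in the smooth case.

a) Suppose $\pi$ is optimal within uniform distance $\delta$. Apply Theorem~\ref{thm:consistency}a) to the model $F(x,\pi(x)+v)$ with input set $\set B_\delta$. This gives
\begin{equation*}
\E\,\Psi(x_0,0)=\inf_{\sup|\varphi|\le\delta}\set L(\pi+\varphi)=\E\min_{\bm v\in\set B_\delta^N}\Psi(x_0,\bm v).
\end{equation*}
So $\bm v=0$ attains the minimum almost surely.

b) Let $G_k(x_0)=\partial\Psi/\partial v_k$ at $\bm v=0$. The policy $\pi+t\varphi$ corresponds to $v_k=t\varphi(x_k(t))$. The first variation is $\sum_k\E[G_k\varphi(x_k)]$. The second variation is
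\begin{equation}\label{eq:second}
2\sum_{j<k}\E\big[G_k\,D\varphi(x_k)\,M_{kj}\,\varphi(x_j)\big]+O(\sup|\varphi|^2),
\end{equation}
where the last term comes from the Hessian of $\Psi$ in $\bm v$.

If $G_1,\dots,G_{N-1}$ vanish on $\set X$, the first variation shows that $G_0$ does too. This is the first alternative. Otherwise, let $l\ge1$ be the largest index for which $G_l$ is not identically zero on $\set X$. By nondegeneracy and the chain rule, there is $\bar x\in\set X$ with $G_l(\bar x)\ne0$, $M_{l0}(\bar x)\ne0$ and $\bar x,\dots,T^{2l}\bar x$ distinct.

Choose small disjoint neighborhoods $\set N_0$ of $\bar x$ and $\set N_1$ of $T^l\bar x$. By continuity we can arrange the following: if $y$ and $T^iy$ both lie in $\set N_0\cup\set N_1$ with $1\le i\le l$, then $i=l$, $y\in\set N_0$ and $T^ly\in\set N_1$. For $\varphi$ supported in $\set N_0\cup\set N_1$, only the term $(j,k)=(0,l)$ then survives in the sum \eqref{eq:second}.

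Choose unit vectors $e_0,e_1,q$ such that $g=(G_le_1)(q^\top M_{l0}e_0)$ is positive at $\bar x$. Let $\chi_1$ be a cutoff supported in $\set N_1$ and equal to one near $T^l\bar x$. Let $\chi_0$ be a cutoff supported in $\set N_0$ with $\chi_0(\bar x)=1$. Take its support so small that $g>0$ there and $T^l$ maps it into the interior of $\{\chi_1=1\}$. Put
\begin{multline*}
\varphi(x)=e_1\chi_1(x)\sin(\omega q^\top x+\vartheta)\\
-e_0\chi_0(x)\cos(\omega q^\top T^lx+\vartheta).
\end{multline*}
Then $\sup|\varphi|\le1$, and \eqref{eq:second} equals
\begin{equation*}
-2\omega\int\chi_0\,g\,\cos^2(\omega q^\top T^lx+\vartheta)\,d\mu+O(1).
\end{equation*}
For at least one $\vartheta\in\{0,\pi/2\}$, the integral is at least $\frac12\int\chi_0g\,d\mu>0$. Letting $\omega\to\infty$ gives \eqref{eq:saddle}.

c) If $\Gamma(\pi)=0$, continuity makes every rollout from $\set X$ optimal. In particular $\pi(x)\in\set K(x)$ on $\set X$, which contradicts time inconsistency.

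Suppose $\Gamma(\pi_j)\to0$ with bounded Lipschitz constants along a subsequence. By \eqref{eq:law} that subsequence is locally bounded. The Arzel\`a--Ascoli theorem then gives a limit with $\Gamma=0$, which is impossible.

Under convexity, both the conclusion of a) and the first alternative in b) imply $\Gamma(\pi)=0$. Neither can occur.
\end{proof}

Both variations are continuous in the $C^1$ norm of $\varphi$ on a compact set. A descent direction in \eqref{eq:saddle} can therefore be realized by adding finitely many smooth neurons with small output weights.

\section{Safety of Differentiable Predictive Control}

In this section we first show that the clock can destroy safety, and then how to remove it.

\subsection{Offline Training with a Barrier Penalty}

Let $F=Ax+Bu$ with $(A,B)$ controllable, $\set U=\R^m$ and $\ell_N=0$. Let
\begin{equation*}
\ell=\ell_0+p(c_h),\qquad \ell_0=|x-x_r|_Q^2+|u|_R^2,
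\end{equation*}
with $Q,R\succ0$. The penalty $p\ge0$ is any $C^1$ function that vanishes on $[0,\infty)$, possibly $p=0$. We assume $Ax_r\ne x_r$, so the set point is not an equilibrium of the unforced model.

Let $(x_s,u_s)$ minimize $\ell_0$ over all steady states, and write $z=x-x_s$ and $v=u-u_s$. With the Lagrange multiplier $\gamma$,
\begin{equation}\label{eq:rotate}
\ell_0=\ell_0(x_s,u_s)+|z|_Q^2+|v|_R^2+\gamma^\top(Az+Bv-z).
\end{equation}
Here $\gamma\ne0$, since otherwise $(x_s,u_s)=(x_r,0)$.

For $N\ge n$, let $W_N(z)$ be the least value of $\sum_{k<N}(|z_k|_Q^2+|v_k|_R^2)$ among trajectories from $0$ to $z$. These quadratic forms are nonincreasing in $N$. The last stage alone bounds them below by a fixed positive multiple of $|z|^2$. They thus converge to a positive definite form $W$, and
\begin{equation*}
z_\infty=\arg\min_z\,\big(W(z)+\gamma^\top z\big)\ne0 .
\end{equation*}

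Let $v=Kz$ be the infinite-horizon regulator for $(Q,R)$, with cost $|z|_P^2$. Choose $\lambda\in(0,1)$ with $Q\succeq(1-\lambda)P$. The safe set is the corridor defined by $h(x)=\varepsilon-|z|_P^2$, and $\mu$ is any distribution on it.

\begin{thm}\label{thm:unsafe}
In this setting, let $0<a<\varepsilon<|z_\infty|_P^2$, $\alpha\in(0,1]$ and $0\le d<\varepsilon\min\{\alpha,1-\lambda\}$. There is $N_0$, independent of $p$, such that for every $N\ge N_0$:
\begin{enumerate}[label=\alph*)]
\item For $x\in\set C$ and $u\in\set K(x)$ we have $c_h(x,u)>0$. If $h(x)\ge a$, then also $h(F(x,u))>a$.
\item There is $c>0$, depending on $N$ and $p$, such that every policy satisfies
\begin{equation*}
\Pr[\,c_h(x_k,u_k)\ge0\text{ for all }k<N\,]\le\Gamma(\pi)/c .
\end{equation*}
If $p=0$, then also $\Pr[x_N\in\set C]\le\Gamma(\pi)/c$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:rotate}, up to terms independent of the plan, the cost is
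\begin{equation}\label{eq:rotated}
\sum_{k<N}\big(|z_k|_Q^2+|v_k|_R^2+p(c_h(x_k,u_k))\big)+\gamma^\top z_N .
\end{equation}
All estimates as $N\to\infty$ below are uniform in $x_0\in\set C$ and in $p$.

a) The regulator contracts $|z|_P^2$ by the factor $\lambda$. On $\set C$ it therefore gives $c_h\ge\varepsilon\min\{\alpha,1-\lambda\}-d>0$. From $h\ge a$ it leads to $h\ge\varepsilon-\lambda(\varepsilon-a)>a$. It suffices to show that optimal plans have $v_0-Kz_0\to0$.

The regulator pays no penalty, so the optimal value of \eqref{eq:rotated} is bounded above independently of $N$. The term $\gamma^\top z_N$ is linear in $(z_{N-1},v_{N-1})$, so up to a constant it is absorbed by half of the last stage. Hence $\sum_{k<N}|z_k|^2=O(1)$ along an optimal plan, and $z_j=o(1)$ for some $j\in[N/2,N-1]$.

Compare with the plan that uses the regulator for $j-n$ steps, steers to $z_j$ in $n$ steps, and then continues unchanged. During the steering, $z$ and $v$ are $o(1)$. No penalty is paid there, since $c_h(x_s,u_s)>0$. Optimality gives
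\begin{equation*}
\sum_{k<j}\big(|z_k|_Q^2+|v_k|_R^2\big)\le|z_0|_P^2+o(1).
\end{equation*}
By the Riccati equation, the left side equals
\begin{equation*}
|z_0|_P^2-|z_j|_P^2+\sum_{k<j}|v_k-Kz_k|^2_{R+B^\top PB}.
\end{equation*}
Thus $v_0-Kz_0\to0$.

b) First take $p=0$. The minimizer of \eqref{eq:rotated} is unique and linear in $(z_0,\gamma)$. For $z_0=0$ its endpoint minimizes $W_N(z)+\gamma^\top z$, and so tends to $z_\infty$. For $\gamma=0$ the remaining cost at step $k$ is at most $|z_k|_P^2$ and drops by at least $|z_k|_Q^2$. It therefore contracts by $\lambda$ at each step, and the endpoint tends to zero. Adding the two cases gives $z_N\to z_\infty$. For large $N$, the unpenalized optimal plan thus ends outside $\set C$.

Now let $p$ be arbitrary, and suppose an optimal plan from $\set C$ has $c_h\ge0$ at every step. Since $p'=0$ on $[0,\infty)$, this plan is stationary for the unpenalized, strictly convex cost. It is then the unpenalized optimum. But $c_h\ge0$ and $h(x_0)\ge0$ imply $h(x_N)\ge0$, a contradiction.

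So $J-V_0$ is positive on the closed set of pairs $(x_0,\bm u)$ with $x_0\in\set C$ and $c_h\ge0$ throughout. It is continuous and coercive in $\bm u$, so it is at least some $c>0$ there. Markov's inequality gives the first bound. For $p=0$, use the closed set on which $x_0,x_N\in\set C$.
\end{proof}

By Theorem~\ref{thm:consistency}, minimizing the loss over sufficiently wide networks sends these probabilities to zero. When $\alpha=1$ and $d\le a$, a violation means $h(x_{k+1})<a$. Whatever the penalty weight, near-optimal policies then leave the region in which the QP is idle, while MPC never does.

\subsection{Online Safety Guarantees}

The clock occupies a set of small measure, and a random shift of the state is likely to miss it. We use a fixed list of shifts, drawn once after training.

\begin{definition}
Fix offsets $\xi_1,\dots,\xi_M$, an integer $q$ and $\delta>0$. The \emph{voted law} $\hat\pi(x)$ is the first of the candidates $\pi(x+\xi_i)$ that has at least $q$ candidates, itself included, within distance $5\delta$. If there is none, $\hat\pi(x)=\pi(x)$.
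\end{definition}

We return to the general setting of Assumption~\ref{ass}. The MPC law may be set-valued, as it can be in obstacle avoidance.

\begin{thm}\label{thm:repair}
Let $\set R\subseteq\set B_D$ be compact, and let $\mu$ have a density bounded away from zero on a neighborhood of $\set R$. Let $\set O\subseteq\R^n\times\set U$ be relatively open and contain all $(x,u)$ with $x\in\set R$ and $u\in\set K(x)$. There are $\Gamma_0,\delta,\rho>0$ and an integer $H$ with the following property.

Let $\pi$ be any $L$-Lipschitz policy, $L\ge1$, with $\Gamma(\pi)\le\Gamma_0$. For $\beta\in(0,1)$ put
\begin{equation*}
q=\Big\lceil n\log_2\Big(1+\frac{2D}{\min\{\rho,\delta/L\}}\Big)+\log_2\frac1\beta\Big\rceil ,
\end{equation*}
and draw $M=2Hq$ offsets independently and uniformly from $\set B_\rho$. With probability at least $1-\beta$ over this draw,
\begin{equation*}
(x,\hat\pi(x))\in\set O\quad\text{for every }x\in\set R .
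\end{equation*}
If $\set K$ is single-valued, one may take $H=1$.
\end{thm}

\begin{proof}
Let $\set K_\rho(x)=\bigcup_{|y-x|\le2\rho}\set K(y)$. For small $\delta$ and $\rho$,
\begin{equation}\label{eq:open}
x\in\set R,\ u\in\set U,\ \dist(u,\set K_\rho(x))\le7\delta\ \Rightarrow\ (x,u)\in\set O .
\end{equation}
Otherwise, local boundedness and the closed graph would give a limit point outside $\set O$ with $x\in\set R$ and $u\in\set K(x)$. Shrink $\rho$ so that the density is at least some $\mu_0>0$ on $\set R+\set B_\rho$.

Choose $H$ so that each $\set K_\rho(x)$, $x\in\set R$, is covered by $H$ sets of diameter at most $\delta$. A single-valued $\set K$ is continuous, and then $H=1$ for small $\rho$.

Let $\set E=\{y:\dist(\pi(y),\set K(y))>\delta\}$. By \eqref{eq:law}, there is $\Gamma_0>0$ such that $\Gamma(\pi)\le\Gamma_0$ implies
\begin{equation*}
\mu(\set E)\le\mu_0\operatorname{vol}(\set B_\rho)/(11H).
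\end{equation*}
For fixed $x'\in\set R$, each $x'+\xi_i$ then lies in $\set E$ with probability at most $1/(11H)$. The probability that $q$ or more of them do is at most
\begin{equation*}
\binom Mq(11H)^{-q}\le(2\mathrm e/11)^q\le2^{-q}.
\end{equation*}
Let $\eta=\min\{\rho,\delta/L\}$, and take an $\eta$-net in $\set R$ with at most $(1+2D/\eta)^n$ points. With probability at least $1-\beta$, every net point has fewer than $q$ shifts in $\set E$. Assume this event.

Fix $x\in\set R$ and a net point $x'$ within $\eta$ of it. Call $i$ good if $x'+\xi_i\notin\set E$. A good candidate $\pi(x+\xi_i)$ is within $2\delta$ of $\set K(x'+\xi_i)\subseteq\set K_\rho(x)$. The good candidates therefore split into $H$ groups of diameter at most $5\delta$. There are more than $Hq$ of them, so some candidate qualifies in the vote.

Any qualifying candidate has a good candidate among its $q$ neighbors. It is thus within $7\delta$ of $\set K_\rho(x)$, and \eqref{eq:open} applies.
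\end{proof}

The threshold $\Gamma_0$ does not depend on $L$, and the number of evaluations grows only like $\log L$. This matters because, for time-inconsistent problems, $L$ must diverge as the gap closes. The factor $\operatorname{vol}(\set B_\rho)$ can make $\Gamma_0$ exponentially small in $n$.

Now let the true sampled plant be $x_{k+1}=\Phi(x_k,u_k,w_k)$, with $\Phi$ continuous and $w_k$ in a compact set $\set W$. It need not equal the training model.

\begin{cor}\label{cor:safe}
Let $h$ be continuous, and let $\set R=\{h\ge a\}$ and $\mu$ be as in Theorem~\ref{thm:repair}. Suppose $h(\Phi(x,u,w))>a$ for all $x\in\set R$, $u\in\set K(x)$ and $w\in\set W$. Then for every Lipschitz policy with small enough gap, with probability at least $1-\beta$ over the offsets, the voted law keeps $h(x_k)>a$ for all $k$, all disturbances and all $x_0$ with $h(x_0)>a$. The QP is never solved.

Suppose also that $Y(\Phi(x,u,w))<\max\{\lambda Y(x),c\}$ for the same $(x,u,w)$, where $Y\ge0$ is continuous, $\lambda\in(0,1)$ and $c>0$. Then the conclusion holds together with $Y(x_k)\le\max\{\lambda^kY(x_0),c\}$.
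\end{cor}

\begin{proof}
Since $\set W$ is compact, the pairs $(x,u)$ that satisfy the assumed strict inequalities for all $w$ form an open set $\set O$. Apply Theorem~\ref{thm:repair} and induct on $k$.
\end{proof}

In the setting of Theorem~\ref{thm:unsafe}, with $\mu$ uniform on $\set C$, part a) verifies the safety hypothesis for small additive disturbances. The same near-optimal networks that fail in part b) are therefore safe for all time after voting.

\section{A Scalar Example}

The failure in Theorem~\ref{thm:unsafe} does not require a large network or a long horizon. Consider the error $x_{k+1}=x_k+u_k-2$ of an integrator that tracks a ramp. Let $h=1-x^2$, $\alpha=1$, $\ell_N=0$ and $\ell=x^2+ru^2+p(c_h)$. Here $p$ is continuous, nonincreasing and zero on $[0,\infty)$. We take the weight ratio $r=10^{-5}$ and the margins $a=0.03$ and $d=0.001$ from \cite{ShawCortez}. Let $\mu$ be uniform on $[-1,1]$, and let $N\ge2$ be arbitrary.

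Up to a term that depends only on $x_0$ and $N$, the cost is
\begin{equation*}
\sum_{k=1}^{N-1}x_k^2+r\sum_{k=0}^{N-1}(x_{k+1}-x_k)^2+4rx_N+\sum_{k=1}^Np(1-x_k^2-d).
\end{equation*}
Put $r'=r/(1+2r)$ and $f(y)=r'y^2+4ry+p(1-y^2-d)$. Apply $\frac12y^2+r(y-x)^2\ge r'x^2$ at both ends of the horizon. This shows that every plan costs at least $r'x_0^2+f(x_N)$.

A minimizer $y^*$ of $f$ lies in $[-2-4r,0]$. Since $r-r'\le2r^2$, the plan with $x_1=\dots=x_{N-1}=0$ and $x_N=y^*$ costs at most
\begin{equation}\label{eq:example}
r'x_0^2+f(y^*)+11r^2 .
\end{equation}
Every plan also costs at least $\frac12x_1^2+f(y^*)$. Hence optimal plans from $\set C$ have $x_1^2\le3r$, and MPC keeps $h\ge1-3r$ forever after one step.

For small $b>0$ put $\eta=2^{2-N}b$. Let $T$ interpolate $(\eta/2,\eta)$, $(b/2,b)$, $(b,y^*)$ and $(2b,\eta)$ linearly, and let it be constant outside this range. The policy $T(x)-x+2$ has at most four breakpoints, so it is a ReLU network with five neurons. From any $x_0\notin(0,2b)$ it gives $x_k=2^{k-1}\eta$ for $1\le k<N$, and then $x_N=y^*$. As $b\to0$, its expected cost tends to that of the plan in \eqref{eq:example}.

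Now take any policy class that contains the five-neuron networks, and any policy within $r^2$ of the infimum of $\set L$ over that class. The two bounds give $\E[f(x_N)-f(y^*)]\le12r^2$. Since $f'\ge2r$ for $y^2<1-d$, we have $f(y)-f(y^*)\ge r(a-d)$ whenever $h(y)\ge a$. Therefore
\begin{equation*}
\Pr[h(x_N)\ge a]\le12r/(a-d)<0.005 .
\end{equation*}
If $p=0$, then $f(y)-f(y^*)\ge f(-1)-f(-2)\ge r$ on $\set C$. The rollout then ends in the safe set with probability at most $12r$.

\section{Conclusion}

For the expected loss of noise-free rollouts, near-optimal DPC policies approach the MPC law while their trajectories approach the open-loop plans. In the tracking problems considered here, this forces violations of a barrier condition that MPC satisfies, even when the condition is penalized. A vote among shifted evaluations restores the strict guarantees of MPC on compact sets covered by the training density, once the gap is small enough. It remains open how quickly stochastic gradient descent finds the clock, and whether structure in the plant allows a gap threshold that is only polynomially small in the dimension.

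\end{document}
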